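# Persistent Distortion and Isotropic Cells

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study limits in distribution of vector quantizers with convex cells, for an absolutely continuous source in $\mathbb{R}^d$, when the number of cells is unrestricted and the distortion need not vanish. Let $1\le k\le d-1$. We show that a positive fraction of the source can fall in asymptotically $k$-dimensional cells, whose orientation is uniform and independent of the source, if and only if $2k<d$. Nearest-neighbor and tree-structured quantizers never behave in this way. The proof constructs, for $2k<d$, a stationary, isotropic and mixing family of $k$-flats at mutual distance at least one. In $\mathbb{R}^3$ this gives a packing of congruent infinite cylinders with positive density and equidistributed directions.

We also consider centroid codewords, for sources having a finite mean and a positive continuous density on an open convex set. The off-diagonal part of the limiting input-output law, if non-zero, then has no density in $L^p$ for $p\ge 2-1/\lceil d/2\rceil$. This exponent is sharp for the uniform source on a cube in every dimension $d\ge3$.

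*Key words and phrases.* Vector quantization, convex cells, quantization noise, cylinder packing, flat processes, division algebras.

## 1 Introduction

Asymptotic quantization theory describes a quantizer with many cells through the local statistics of those cells. Examples include the point density of Gersho [6], the inertial profile of Na and Neuhoff [17], and the error density of Lee and Neuhoff [12]. These descriptions presuppose that the cells shrink. Nobel [18] showed that, for convex cells and an absolutely continuous source, they must shrink whenever the distortion vanishes. The present paper concerns the remaining case, in which the number of cells may grow without bound while some distortion persists.

For such a source, quantizers with a bounded number of convex cells form a compact class, so their limits are again deterministic (see Yüksel and Linder [20], and also [13]). Without convexity, finely interleaved cells can imitate a random channel. It is natural to ask how much randomness survives when convexity is kept and the bound on the number of cells is dropped. A dithered quantizer uses external randomness to produce an error that is independent of its input (cf. [21]). Can deterministic convex cells produce such an error, of fixed size and spread over all directions?

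The difficulty is geometric. Cells that become thin without shrinking are needles or plates, and cells of every orientation would have to pass through each small region without meeting. The volume fraction observed in random packings of rods decays roughly as the inverse of their aspect ratio [19], which suggests that such cells have negligible probability. Kuperberg [11] and Ismailescu and Laskawiec [9] constructed packings of pairwise non-parallel infinite cylinders with positive density. However, cylinders can be non-parallel while neighboring ones are almost parallel. We know of no earlier packing of positive density whose directions are locally equidistributed.

In Theorem 1 below we construct such packings, for tubes about $k$-dimensional flats, whenever $2k<d$. Theorem 2 converts them into quantizers, and shows that half the dimension is the exact threshold for isotropic limit cells. By contrast, the thin cells of nearest-neighbor and tree-structured quantizers through a typical point lie asymptotically in one hyperplane. Theorem 3 gives the exact integrability exponent for densities of limiting input-output laws, for centroid codewords and sources with a positive density on a convex set. In all our constructions the isotropic cells carry a fixed positive probability, and the other cells shrink.

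Several ingredients are borrowed. Families of pairwise skew subspaces obtained from division rings are classical in projective geometry [5]. Orders in division algebras are used to keep determinants away from zero in space-time coding [2]. Invariant processes were built from random lattices by Kallenberg [10] for lines, and by Marklof and Strömbergsson [15] for quasicrystals. Log-concave limits of thin convex sets are central to the work of Gromov and Milman [7] and Lovász and Simonovits [14].

## 2 Results

A *convex quantizer* is a map $Q:\mathbb{R}^d\to\mathbb{R}^d$ with finitely many values $c_i$, called codewords, whose cells $Q^{-1}(c_i)$ are convex. It is *tree-structured* if its cells are the leaves of a binary tree of hyperplane cuts. It is *nearest-neighbor* if $Q(x)$ minimizes $\|x-c_i\|^2+b_i$ for some constants $b_i$. The constants allow for entropy-constrained encoders.

Let $X\sim P$, where $P$ is absolutely continuous with respect to Lebesgue measure $\lambda$. Given convex quantizers $Q_1,Q_2,\ldots$, let $K_n(x)$ be the closure of the cell of $Q_n$ containing $x$. Non-empty closed convex sets are said to converge if their distance functions converge pointwise. The sets that meet a given closed ball form a compact family, so the pairs $(X,K_n(X))$ are tight. If
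$$(X,K_n(X))\Rightarrow(X,K)$$
in distribution along a subsequence, we call $K$ a *limit cell*. It need not be a function of $X$. Its conditional law given $X=x$ describes the cells found near $x$.

The *orientation* of a convex set $K$ is the subspace $L(K)=\mathrm{span}(K-K)$. We write $\mathrm{Gr}(d,k)$ for the set of $k$-dimensional subspaces of $\mathbb{R}^d$. Disjointness restricts limit cells as follows.

**Proposition 1** *Let $P$ be absolutely continuous and let $K$ be a limit cell. For $P$-almost every $x$, the conditional law of $K$ given $X=x$ is either a point mass at a $d$-dimensional set, or is carried by a family of sets any two of which lie in a common hyperplane. In the latter case a single hyperplane contains the whole family if $d\le2$, if every $Q_n$ is nearest-neighbor, or if every $Q_n$ is tree-structured.*

**Remark:** In these three cases, if each cell contains its codeword, every limit law of $(X,Q_n(X))$ on $\mathbb{R}^{2d}$ is singular. Indeed, given the input, the output is confined to a point or a hyperplane.

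Two generic $k$-dimensional subspaces lie in a common hyperplane exactly when $2k<d$. Our geometric result shows that in this range all orientations can be present together at positive density.

A *$k$-flat* is a translate of a $k$-dimensional subspace. A random family $\Phi$ of $k$-flats is *separated* if it is almost surely non-empty and any two of its flats are at distance at least one. It is *stationary* if its law is invariant under translations, and *isotropic* if its law is invariant under rotations. A stationary family is *mixing* if $\Phi$ and $\Phi+b$ become independent as $\|b\|\to\infty$. Mixing implies ergodicity under translations.

**Theorem 1** *Let $1\le k\le d-1$. If $2k<d$, there is a separated, stationary, isotropic and mixing family of $k$-flats in $\mathbb{R}^d$. If $2k\ge d$, no separated, stationary and isotropic family of $k$-flats is ergodic.*

**Remark:** A randomly rotated family of parallel flats is isotropic, but not ergodic. For the family of Theorem 1, the ergodic theorem shows that in almost every realization the disjoint tubes of radius $1/2$ fill a positive fraction of space, and their orientations are equidistributed.

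**Remark:** The mechanism is visible in an elementary example. For $\alpha=a+b\sqrt3\in\mathbb{Z}[\sqrt3]$ let $\bar\alpha=a-b\sqrt3$. Whenever $\bar\alpha^2+\bar\beta^2\le1$, place a particle at $(\alpha,\beta)\in\mathbb{R}^2$ and give it velocity $(-\bar\beta,\bar\alpha)$. The relative position $x$ and relative velocity $u$ of two particles satisfy
$$\det(x+tu,\,u)=a_1^2+a_2^2-3(b_1^2+b_2^2)$$
at every time $t$, for some integers $a_i,b_i$ that are not all zero. Descent modulo 3 shows that the right side is non-zero. As $\|u\|\le2$, open discs of radius $1/4$ about the particles never meet. By Weyl's equidistribution theorem, the discs initially cover a fraction $\pi^2/192$ of the plane, and their velocities are equidistributed in the unit disc. Their trajectories are disjoint convex tubes in $\mathbb{R}^3$.

We now state the main result on quantizers.

**Theorem 2** *Let $1\le k\le d-1$.*

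*(a) Suppose that $2k<d$. There is a number $\theta=\theta(d,k)>0$ with the following property. For each $s>0$ there are convex quantizers $Q_n$, each cell containing its codeword, such that for every absolutely continuous $P$,*
$$(X,\,K_n(X),\,Q_n(X))\Rightarrow(X,\,X+A,\,X+Z),$$
*where $(A,Z)$ is independent of $X$. With probability $1-\theta$ the pair $(A,Z)$ equals $(\{0\},0)$. Otherwise it is distributed as $(R(C+U),RU)$, where $C=[-s/2,s/2]^k\times\{0\}^{d-k}$, $U$ is uniform on $C$, and $R$ is an independent uniform rotation.*

*(b) Suppose that $2k\ge d$, that $P$ is absolutely continuous, and that $K$ is any limit cell. For $P$-almost every $x$, the conditional law of $L(K)$ given $X=x$, restricted to $\mathrm{Gr}(d,k)$, is singular with respect to the uniform distribution.*

Thus for $d\ge3$ the limit of deterministic convex quantizers can add to its input, with positive probability, an independent and spherically symmetric noise that has a density.

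The last result determines how integrable such a density can be when codewords are chosen optimally for squared error. A quantizer has *centroid codewords* if $Q(X)=E[X\mid Q(X)]$. The *off-diagonal part* of a law on $\mathbb{R}^d\times\mathbb{R}^d$ is its restriction to $\{(x,y):x\ne y\}$. Set
$$p_d=2-\frac1{\lceil d/2\rceil}.$$

**Theorem 3** *(a) Let $P$ have a finite mean, and a density that vanishes outside an open convex set $V$ and is bounded away from zero on compact subsets of $V$. Let $Q_n$ be convex quantizers with centroid codewords such that $(X,Q_n(X))\Rightarrow(X,Y)$ and $\Pr\{X\neq Y\}>0$. If the off-diagonal part of the law of $(X,Y)$ has a density in $L^p(\mathbb{R}^{2d})$, where $p\ge1$, then $p<p_d$. In particular $d\ge3$.*

*(b) If $d\ge3$ and $P$ is uniform on the unit cube, there is such a sequence for which the off-diagonal part has a density belonging to $L^p$ for every $1\le p<p_d$.*

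**Remark:** Since $p_d<2$, a non-degenerate Gaussian pair $(X,Y)$, such as that of Shannon's test channel, is not a limit of convex quantizers with centroid codewords in any fixed dimension.

**Remark:** We do not determine the largest possible $\theta$ in Theorem 2, and we do not know whether the shrinking cells can be eliminated. Our quantizers have unboundedly many cells, and no claim is made about their coding efficiency.

## 3 Proof of Proposition 1

For a convex set $K$, let $\mathrm{ri}\,K$ be its relative interior. Let $\lambda_K$ be Lebesgue measure on its affine hull, or a unit mass if $K$ is a point. We use the following results of Borell [4].

**Lemma A** *A weak limit of log-concave probability measures on $\mathbb{R}^d$ is log-concave. A probability measure is log-concave if and only if it has a log-concave density on the affine hull of its support.* □

Let $\gamma$ be the standard Gaussian measure and let $h=dP/d\gamma$. For almost every $x$ the cell $K_n(x)$ has non-empty interior, and we define
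$$\Theta_n(x)=\big(K_n(x),\ Q_n(x),\ \gamma(\,\cdot\mid K_n(x))\big).$$
The codeword is regarded as a point of the compact space $\mathbb{R}^d\cup\{\infty\}$, and measures carry the weak topology.

**Lemma 1** *Every subsequence has a further subsequence along which $(X,\Theta_n(X))\Rightarrow(X,\Theta)$, where $\Theta=(K,Y,\mu)$ has the following properties almost surely.*

*(i) The measure $\mu$ is carried by $K$, and has a density with respect to $\lambda_K$ that is positive and continuous on $\mathrm{ri}\,K$.*

*(ii) The conditional law of $X$ given $\Theta$ is $h\mu/\int h\,d\mu$. In particular $X\in\mathrm{ri}\,K$.*

**Proof:** Suppose first that $P=\gamma$. The random measures $\mu_n=\gamma(\,\cdot\mid K_n(X))$ have mean $\gamma$, so they are tight and a convergent subsequence exists. For bounded continuous $\psi$ and $\varphi$,
$$E[\psi(X)\varphi(\Theta_n)]=E\Big[\varphi(\Theta_n)\int\psi\,d\mu_n\Big].$$
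This identity passes to the limit. Hence $\mu$ is the conditional law of $X$ given $\Theta$.

By Skorokhod's representation, $(K,\mu)$ is almost surely a limit of pairs $(K_n,\mu_n)$ with $\mu_n=\gamma(\,\cdot\mid K_n)$. Thus $\mu$ is log-concave and is carried by $K$. We claim that its support is all of $K$.

Fix $u\in K$ and $\epsilon\in(0,1)$, and choose $u_n\in K_n$ tending to $u$. Choose $\rho>\|u\|+1$ such that the open ball $B=B(0,\rho)$ has $\mu(B)>1/2$. For large $n$, the homothety with center $u_n$ and ratio $\epsilon/2\rho$ maps $K_n\cap B$ into $K_n\cap B\cap B(u_n,\epsilon)$. The Gaussian density varies on $B$ by a factor of at most $e^{\rho^2/2}$, so
$$\mu_n(B(u_n,\epsilon))\ \ge\ \tfrac12\,(\epsilon/2\rho)^d\,e^{-\rho^2/2}.$$
The closed ball of radius $2\epsilon$ about $u$ therefore has positive $\mu$-measure, which proves the claim. Property (i) now follows from Lemma A.

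For general $P$, the law of $(X,\Theta_n(X))$ is $h(x)$ times its law under $\gamma$. Under $\gamma$ the first marginal does not depend on $n$. Approximating $h$ in $L^1(\gamma)$ by bounded continuous functions, we see that the laws under $P$ converge to $h(x)$ times the limit found above. This preserves (i) and gives (ii). □

**Remark:** Lemma 1 contains the theorem of [18]. If the distortion vanishes then $X=Y$, so the conditional law in (ii) is a point mass, and $K$ must be a point. The homothety above takes the place of the lemma of Alexander [1] used there.

Fix a subsequence as in Lemma 1, and let $\mathcal S$ be the support of the law of $(K,Y)$. For $x\in\mathbb{R}^d$ define
$$\mathcal S_x=\{(K,y)\in\mathcal S: x\in\mathrm{ri}\,K\}.$$

**Lemma 2** *Let $(K^1,y^1),\ldots,(K^r,y^r)$ be members of $\mathcal S_x$ that are not all equal. Suppose that $r=2$, or that every $Q_n$ is tree-structured, or that every $Q_n$ is nearest-neighbor. Then one hyperplane contains $K^1,\ldots,K^r$.*

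**Proof:** Each neighborhood of a point of $\mathcal S$ contains $(K_n(X),Q_n(X))$ with positive probability for all large $n$. Hence there are closed cells $K_n^i$ of $Q_n$, with codewords $y_n^i$, such that $(K_n^i,y_n^i)\to(K^i,y^i)$. For large $n$ these cells are not all the same. We use the fact that an affine function that is non-negative on $K^i$, and zero at $x\in\mathrm{ri}\,K^i$, vanishes on $K^i$.

In the first two cases there is a hyperplane $H_n$ such that each $K_n^i$ lies in one of its closed half-spaces, and both half-spaces are used. When $r=2$, take a separating hyperplane. For a tree, take the cut at the last common ancestor of the cells.

Pass to a subsequence along which the sides are fixed and the unit normals converge. Each $K_n^i$ contains points tending to $x$, so $H_n$ converges to a hyperplane $H$ through $x$. Each $K^i$ lies on one side of $H$, and hence in $H$.

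In the nearest-neighbor case there are affine functions $\psi_n^i$, not all equal, with $\psi_n^i\ge\psi_n^j$ on $K_n^i$. Subtract $\psi_n^1$ from each of them, divide by the largest absolute value of the resulting coefficients, and pass to a subsequential limit. This gives affine functions $\psi^i$, not all zero, such that $\psi^1=0$ and $\psi^i\ge\psi^j$ on $K^i$.

These functions all agree at $x$, so $\psi^i=\psi^j$ on $K^i$ for all $i$ and $j$. As $\psi^1=0$, every $\psi^j$ vanishes on every $K^i$. The zero set of a non-zero $\psi^j$ is the required hyperplane. □

**Proof of Proposition 1:** Pass to a subsequence as in Lemma 1. For $P$-almost every $x$, the conditional law of $(K,Y)$ given $X=x$ is carried by $\mathcal S_x$. If $\mathcal S_x$ has a $d$-dimensional member, then Lemma 2 with $r=2$ shows that it has no other member. Otherwise any two members, equal or not, lie in a common hyperplane.

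When $d\le2$ this forces all the members into one hyperplane. In the other two special cases, apply Lemma 2 to finitely many members whose union has the same affine hull as the union of all the members. □

## 4 Proof of Theorem 1

The proof uses three standard facts, which we collect in one statement.

**Lemma B** *For each $m\ge2$ there is a ring $\mathcal O$ of real $m\times m$ matrices, containing the identity, with the following properties.*

*(i) The determinant of each non-zero element of $\mathcal O$ is a non-zero integer.*

*(ii) Let $G=SL_{2m}(\mathbb{R})$, and let $\Gamma$ consist of the matrices in $G$ whose four $m\times m$ blocks lie in $\mathcal O$. Then $\Gamma$ is a discrete subgroup, and $G/\Gamma$ carries a $G$-invariant probability measure.*

*(iii) The action of $G$ on $G/\Gamma$ is mixing: for Borel sets $\mathcal A$ and $\mathcal B$, $\Pr(\mathcal A\cap g\mathcal B)\to\Pr(\mathcal A)\Pr(\mathcal B)$ as $g$ leaves every compact subset of $G$.* □

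One takes for $\mathcal O$ an order in a central division algebra of degree $m$ over $\mathbb{Q}$ that splits over $\mathbb{R}$. Such algebras exist in every degree. The determinant is then the reduced norm, which gives (i). Statement (ii) is a case of the theorem of Borel and Harish-Chandra [3]; see [16, Section 6.8] for these algebras and groups. Statement (iii) is the Howe–Moore theorem [8].

**Proof of Theorem 1:** Suppose that $2k<d$. Put $m=d-k$ and $N=2m-1$, so that $m\ge2$ and $N\ge d$. We first construct a family of $(m-1)$-flats in $\mathbb{R}^N$.

Let $e_0,\ldots,e_N$ be the standard basis of $\mathbb{R}^{2m}$. Identify $\mathbb{R}^N$ with the span of $e_1,\ldots,e_N$, and identify the top exterior power of $\mathbb{R}^{2m}$ with $\mathbb{R}$. Let
$$w_0=e_0\wedge\cdots\wedge e_{m-1},\qquad W=\Gamma w_0 .$$

If $M\in\Gamma$ has blocks $a_{ij}$, then $w_0\wedge Mw_0=\det a_{21}$. By Lemma B(i) this is a non-zero integer unless $a_{21}=0$. If $a_{21}=0$, the integers $\det a_{11}$ and $\det a_{22}$ have product one, so $Mw_0=(\det a_{11})w_0=\pm w_0$. The wedge product of two $m$-vectors is invariant under $G$. It follows that for every $g\in G$ and all $w,w'\in gW$,
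$$w'=\pm w\qquad\text{or}\qquad|w\wedge w'|\ge1. \tag{1}$$

Each $w\in gW$ is a wedge product of $m$ independent vectors. Let $[w]$ denote their span. If $[w]\not\subseteq\mathbb{R}^N$, then
$$F(w)=\{x\in\mathbb{R}^N: e_0+x\in[w]\}$$
is an $(m-1)$-flat. In this case
$$w=(e_0+x)\wedge v(w)\qquad\text{for every }x\in F(w),$$
where $v(w)$ is the wedge product of a basis of the orientation of $F(w)$, and does not depend on $x$. If $[w]\subseteq\mathbb{R}^N$, set $v(w)=0$. The map $w\mapsto v(w)$ is contraction with $e_0$, so it is continuous. Define
$$\Psi(g)=\{F(w): w\in gW,\ 0<\|v(w)\|<1\}.$$

Take points $x\in F(w)$ and $x'\in F(w')$ in two distinct flats of $\Psi(g)$. Since every $2m$-vector in $\mathbb{R}^N$ is zero,
$$w\wedge w'=\pm\,e_0\wedge(x'-x)\wedge v(w)\wedge v(w').$$
By (1) and Hadamard's inequality,
$$1\ \le\ \|x-x'\|\,\|v(w)\|\,\|v(w')\|\ \le\ \|x-x'\|. \tag{2}$$

The family $\Psi(g)$ depends only on the coset $g\Gamma$, and it does so measurably because $W$ is countable. Choose the coset according to the invariant probability measure, and call the resulting random family $\Psi$.

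A motion $Tx=Rx+b$ of $\mathbb{R}^N$, with $R\in SO(N)$, corresponds to the element
$$te_0+x\ \mapsto\ te_0+Rx+tb$$
of $G$. This element sends $F(w)$ to $TF(w)$ and preserves $\|v(w)\|$. Hence $\Psi(Tg)=T\Psi(g)$, and $\Psi$ is stationary and isotropic. Translation by $b$ leaves every compact subset of $G$ as $\|b\|\to\infty$, so $\Psi$ is mixing by Lemma B(iii).

The set $\{g:0<\|v(gw_0)\|<1\}$ is open, and it contains suitable diagonal matrices. Thus $\Psi$ is non-empty with positive probability. By ergodicity it is non-empty almost surely.

Now regard $\mathbb{R}^d$ as a subspace of $\mathbb{R}^N$, and let
$$\Phi=\{F\cap\mathbb{R}^d:F\in\Psi\}.$$
Fix $w\in W$. Since $d\ge m$, the set of $g$ for which $[gw]+\mathbb{R}^d\neq\mathbb{R}^{2m}$ is a proper algebraic subset of $G$, and has Haar measure zero. For every other $g$, the space $[gw]$ meets $e_0+\mathbb{R}^d$ in a flat of dimension $d-m=k$. Almost surely, then, every flat of $\Psi$ meets $\mathbb{R}^d$ in a $k$-flat, and $\Phi$ is separated by (2). Motions of $\mathbb{R}^d$ extend to motions of $\mathbb{R}^N$, so $\Phi$ is stationary, isotropic and mixing.

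Finally let $2k\ge d$, and suppose that $\Phi$ is separated, stationary, isotropic and ergodic. Let $O\subseteq\mathrm{Gr}(d,k)$ be open and non-empty. Finitely many rotations of $O$ cover $\mathrm{Gr}(d,k)$, so with positive probability some flat has its orientation in $O$. This event is translation invariant, and therefore has probability one. The orientations are thus almost surely dense, and two of them span $\mathbb{R}^d$. The corresponding flats meet, which is a contradiction. □

## 5 Proof of Theorem 2

Let $\Phi$ be any separated, stationary and ergodic family of $k$-flats in $\mathbb{R}^d$, where $1\le k\le d-1$. At most one flat lies at distance less than $1/2$ from a point $x$. Let $L_x$ be the orientation of that flat, and put $L_x=\{0\}$ if there is none. As $\Phi$ is stationary and non-empty,
$$\theta=\Pr\{L_0\neq\{0\}\}>0.$$

Fix $s>0$ and define a pair $(A,Z)$ as follows. If $L_0=\{0\}$, let $(A,Z)=(\{0\},0)$. Otherwise let $J$ be a uniformly distributed linear isometry of $\mathbb{R}^k$ onto $L_0$, let $U$ be independent and uniform on $C=[-s/2,s/2]^k$, and put
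$$(A,Z)=(J(C+U),\,JU).$$
In this case $A$ is a cube containing the origin, and $Z$ is its center.

**Lemma 3** *Let $V$ be $\mathbb{R}^d$ or $(0,1)^d$. There are convex quantizers $Q_n$ such that, for every absolutely continuous $P$ on $V$,*
$$(X,K_n(X),Q_n(X))\Rightarrow(X,X+A',X+Z').$$
*Here $(A,Z)$ is independent of $X$, and $(A',Z')$ equals $(A,Z)$ if $X+A\subseteq V$ and $(\{0\},0)$ otherwise. Every cell contains its codeword, and is contained in $V$ or disjoint from $V$. The codeword of a bounded cell with non-empty interior is its Lebesgue centroid.*

**Proof:** We choose the cells at random and then fix a good realization.

Independently for each $F\in\Phi$, divide the flat $F/n$ by a uniformly rotated and uniformly translated grid of relatively open $k$-cubes of side $s$. Each cube $D$ of this grid determines a *plate*
$$D+\{u\in L(F)^\perp:\|u\|<1/2n\}.$$
The plates are open, convex and pairwise disjoint. If $x$ belongs to the plate of $D$, let $A_n(x)=\overline D-x^*$, where $x^*$ is the projection of $x$ onto $F/n$. If $x$ belongs to no plate, let $A_n(x)=\{0\}$. All these sets lie in the compact space of non-empty closed convex subsets of a fixed closed ball.

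Let $\varphi$ be continuous on that space, and put $\bar\varphi(L)=E[\varphi(A)\mid L_0=L]$. For a box $B$ define
$$I_n=\int_B\varphi(A_n(x))\,dx.$$
The law of each grid is invariant under the motions of its flat. Together with the mean ergodic theorem, this gives
$$E[I_n\mid\Phi]=\int_B\bar\varphi(L_{nx})\,dx\ \longrightarrow\ \lambda(B)\,E\varphi(A)$$
in mean square. Given $\Phi$, different flats contribute independently to $I_n$. The plates of one flat meet $B$ in volume $O(n^{k-d})$, uniformly over flats, so
$$\mathrm{Var}(I_n\mid\Phi)\ \le\ \|\varphi\|_\infty^2\,\lambda(B)\cdot O(n^{k-d}).$$
Therefore $I_n\to\lambda(B)E\varphi(A)$ in probability.

Pass to a subsequence along which this convergence is almost sure, for all rational boxes and a countable dense set of functions $\varphi$. Fix a realization for which it holds. Approximation by step functions shows that
$$\int u(x)\,\varphi(A_n(x))\,dx\ \longrightarrow\ E\varphi(A)\int u(x)\,dx$$
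for every $u\in L^1(\lambda)$ and every continuous $\varphi$. Consequently, for every absolutely continuous $P$,
$$(X,A_n(X))\Rightarrow(X,A),\qquad A\text{ independent of }X. \tag{3}$$

It remains to complete the plates to a finite convex partition. Keep the finitely many plates contained in $V\cap(-n,n)^d$. Replace each of them by an inscribed open polytope with the same center of symmetry. Do this so that every Hausdorff distance, and the total volume lost, is less than $1/n$. These polytopes are cells of $Q_n$.

Consider the hyperplanes bounding the polytopes, together with the hyperplanes $\{x_i=j/n\}$ for $|j|\le n^2$. The rest of $\mathbb{R}^d$ is a finite union of relatively open faces of this arrangement. Take these faces as the remaining cells. Those inside $(-n,n)^d$ have diameter at most $\sqrt d/n$. Choose the codewords as in the statement; they are distinct because the cells are disjoint.

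If $x$ lies in one of the polytopes, then $K_n(x)$ is within distance $O(1/n)$ of $x+A_n(x)$, and $Q_n(x)$ is within $O(1/n)$ of its center. Every other point of $(-n,n)^d$ lies in a cell of diameter $O(1/n)$. The probability of the lost volume tends to zero. Finally, given $A$, the set $\{x:x+A\subseteq V\}$ is convex, so its boundary has $P$-measure zero. The conclusion follows from (3) and the continuous mapping theorem. □

**Proof of Theorem 2:** For (a), apply Lemma 3 with $V=\mathbb{R}^d$ to the family of Theorem 1. By isotropy, $L_0$ is uniform on $\mathrm{Gr}(d,k)$ given that it is not $\{0\}$. Hence $(A,Z)$ has the stated law.

For (b), take $x$ as in Proposition 1, and suppose that the conditional law of $L(K)$ gives positive mass to $\mathrm{Gr}(d,k)$. Fix a $k$-dimensional member $K_0$ of the family in that proposition. The orientation of every $k$-dimensional member lies in
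$$\{L\in\mathrm{Gr}(d,k):L+L(K_0)\neq\mathbb{R}^d\}.$$
When $2k\ge d$ this set has uniform measure zero. □

## 6 Proof of Theorem 3

The exponent $p_d$ comes from the following estimate for mixtures of subspaces that do not span in pairs. Below, $c$ denotes positive constants that do not depend on $\delta$.

**Lemma 4** *Let $1\le k\le d-1$, and let $\nu$ be a probability measure on $\mathrm{Gr}(d,k)$ such that $L+L'\ne\mathbb{R}^d$ for $\nu\times\nu$-almost every pair $(L,L')$. Then the measure $\sigma=\int\lambda_L\,d\nu(L)$ does not have a density in $L^{p_d}$ on any ball centered at the origin.*

**Proof:** Suppose that it does.

If $2k<d$, let $p=d/(d-k)$. Since $k\le\lceil d/2\rceil-1$ and $d-k\ge\lceil d/2\rceil$, we have $p\le p_d$. Hölder's inequality gives
$$\sigma(B(0,\delta))=o(\delta^{d(1-1/p)})=o(\delta^k)$$
as $\delta\to0$. This contradicts $\sigma(B(0,\delta))=c\,\delta^k$.

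If $2k\ge d$, let $p=2-2/d$, so that $1\le p\le p_d$. Let $\tau$ be the $\nu$-mixture of the uniform distributions on the unit spheres of the subspaces $L$. In polar coordinates $\sigma=c\,r^{k-1}dr\times\tau$. Hence $\tau$ has a density in $L^p$ on the unit sphere of $\mathbb{R}^d$. We bound
$$I(\delta)=(\tau\times\tau)\{(u,u'):\|u-u'\|<2\delta\}$$
from both sides.

For almost every pair, $L\cap L'$ contains a subspace $M$ of dimension $j=2k-d+1\ge1$. A uniform unit vector of $L$ is within $\delta$ of the unit sphere of $M$ with probability at least $c\,\delta^{k-j}$. An independent uniform unit vector of $L'$ is within $\delta$ of any given point of that sphere with probability at least $c\,\delta^{k-1}$. Therefore
$$I(\delta)\ \ge\ c\,\delta^{2k-j-1}=c\,\delta^{d-2}. \tag{4}$$

Now let $B_i$ be the caps of radius $3\delta$ about the points of a maximal $\delta$-separated subset of the unit sphere. These caps have bounded overlap, and every pair counted by $I(\delta)$ lies in one of them. Put
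$$a=(d-1)(1-1/p)=(d-2)/2.$$
Hölder's inequality gives $\sum_i\tau(B_i)^p=O(\delta^{ap})$. Combined with absolute continuity of the integral, it also gives $\max_i\tau(B_i)=o(\delta^a)$. Since $p<2$,
$$I(\delta)\ \le\ \sum_i\tau(B_i)^2\ \le\ \max_i\tau(B_i)^{2-p}\sum_i\tau(B_i)^p\ =\ o(\delta^{d-2}).$$
This contradicts (4). □

**Proof of Theorem 3:** (a) Let $q$ be the density of the off-diagonal part, and suppose that $q\in L^p$ for some $p\ge p_d$. As $q$ is integrable, $q\in L^{p_d}$.

Pass to a subsequence as in Lemma 1. The variables $Q_n(X)=E[X\mid\Theta_n(X)]$ are uniformly integrable. Hence, for bounded continuous $\varphi$, the identity
$$E[(X-Q_n(X))\,\varphi(\Theta_n(X))]=0$$
passes to the limit, and $Y=E[X\mid\Theta]$. The conditional law of $X$ is carried by the convex set $V\cap\mathrm{ri}\,K$, so its mean $Y$ also lies in this set.

By Lemma 1 and the assumption on $P$, the conditional density of $X$ with respect to $\lambda_K$ is bounded away from zero near $Y$. Moreover $\dim K\ge1$ whenever $X\ne Y$. We can therefore find $k\ge1$, numbers $\eta,\rho>0$, and an event $\Omega_0$ of positive probability, determined by $\Theta$, with the following property. On $\Omega_0$ we have $\dim K=k$, and the conditional law of $X-Y$ dominates $\eta\lambda_{L(K)}$ on $B(0,\rho)$.

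Let $\pi$ be the law of $Y$ restricted to $\Omega_0$. Let $\nu_y$ be the conditional law of $L(K)$ given $\Omega_0$ and $Y=y$, and put $\sigma_y=\int\lambda_L\,d\nu_y(L)$. The measures $\sigma_y$ have no mass at the origin, so on $B(0,\rho)\times\mathbb{R}^d$,
$$\eta\,\sigma_y(dz)\,\pi(dy)\ \le\ q(y+z,y)\,dz\,dy. \tag{5}$$
It follows from (5) that $\pi$ is absolutely continuous. By Fubini's theorem it also follows that $\sigma_y$ has a density in $L^{p_d}(B(0,\rho))$ for $\pi$-almost every $y$.

By Lemma 2, distinct $d$-dimensional members of $\mathcal S$ have disjoint interiors, so there are only countably many of them. If $k=d$, then $\pi$ would be carried by a countable set. Hence $k\le d-1$.

Since $Y\in\mathrm{ri}\,K$, for $\pi$-almost every $y$ the measure $\nu_y$ is carried by orientations of members of $\mathcal S_y$. By Lemma 2, no two of these orientations span $\mathbb{R}^d$. This contradicts Lemma 4.

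(b) Let $m=\lceil d/2\rceil\ge2$. Let $\Phi'$ be the family of $(m-1)$-flats in $\mathbb{R}^{2m-1}$ given by Theorem 1. If $d$ is odd, put $\Phi=\Phi'$. If $d$ is even, put $\Phi=\{F\times\mathbb{R}:F\in\Phi'\}$. In both cases $\Phi$ is a separated, stationary and ergodic family in $\mathbb{R}^d$, with flats of dimension $k=d-m$.

Apply Lemma 3 with $V=(0,1)^d$ and $s=1/2d$. The resulting quantizers have centroid codewords for the uniform distribution. Their limiting output is $Y=X+Z'$. Since $\theta>0$ and $A$ has diameter less than $1/2$, we have $\Pr\{X\neq Y\}>0$.

Given $L_0\neq\{0\}$, the law of $Z$ is at most $s^{-k}\lambda_{L_0}$. The average of $\lambda_L$ over a uniform $L\in\mathrm{Gr}(2m-1,m-1)$ is rotation invariant, and gives mass proportional to $r^{m-1}$ to the ball of radius $r$. It therefore has density proportional to $\|z\|^{-m}$ on $\mathbb{R}^{2m-1}$.

Let $\Pi$ be the projection of $\mathbb{R}^d$ onto its first $2m-1$ coordinates. Since $Z$ is independent of $X$, and $Z'$ is either $Z$ or zero, the off-diagonal part of the law of $(X,Y)$ has a density that vanishes outside $V\times V$ and is bounded by a constant multiple of
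$$\|\Pi(y-x)\|^{-m}.$$
This function belongs to $L^p(V\times V)$ whenever $pm<2m-1$, that is, whenever $p<p_d$. □
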